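# One weight can carry the posterior of a deep Bayesian neural network: construction and matching lower bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Repriorisation (Hron et al., 2022) turns a prior sample of a Bayesian neural network (BNN) of width $m$ into an asymptotically exact posterior sample by rewriting its $m$ readout weights. We determine how few weights such a map can change. In a tanh network of logarithmic depth, the answer is *one*: moving a single prescribed weight by a vanishing amount reproduces the joint posterior of all weights, with KL error tending to zero. More generally, the depth at which $k$ weights become sufficient is, to leading order,
$$\frac{\log(m/k)+2\mathcal I/k}{\log\chi},$$
where $\mathcal I$ is the information gained from the data and $\chi$ is the mean squared slope of the nonlinearity. Below this depth, no map acting on $k$ prescribed weights improves on doing nothing. At fixed depth, we compute the best achievable KL divergence for every set of weights, and show that $(1-o(1))m$ weights are necessary.

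## 1. Introduction

Hron et al. (2022) showed that the weight posterior of a wide BNN differs from its prior only through the readout. If the readout is mapped to its conditional posterior, all other weights can keep their prior values, and the resulting KL error vanishes with width. Their appendix E.1 asks whether another layer could take this role. They answer positively for a linear network, argue for a negative answer when the nonlinearity has non-zero mean, and attribute the difference to a symmetry that nonlinear networks lack.

We study the general form of this question: *which sets of weights can absorb a Bayesian update, and how small can they be?*

At fixed depth, the answer depends only on whether the nonlinearity is centred (Section 2). If it is not, almost the entire readout must move. If it is, as for tanh, a set of weights works exactly when it meets almost every path from input to output. Any single layer then suffices. In both cases, the number of weights moved by repriorisation is asymptotically optimal.

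This optimality ends once depth grows (Section 3). For a fixed number of observations, one first-layer weight suffices when $\chi^L/m\to\infty$, where $L$ is the depth. When the dataset also grows, each further layer lets each movable weight carry another $\frac12\log\chi$ nats. We prove a matching lower bound, with the same constant, for weights located anywhere in the network.

### 1.1 Assumptions and notation

The weights $\theta$ have prior $\gamma=\mathcal N(0,I)$. The outputs on $n$ training inputs are $f=\Psi v$, where $v\in\mathbb R^m$ is the readout and $\Psi\in\mathbb R^{n\times m}$ depends on the hidden weights. The likelihood is $\mathcal L(f)=\exp\{-\|y-f\|^2/2\sigma^2\}$, with $\sigma>0$ fixed. We write $P$ for the posterior, $Z=\mathbb E_\gamma\mathcal L$, $R=\mathcal L/Z=dP/d\gamma$, and $\hat K=\Psi\Psi^\top$. Limits are taken as $m\to\infty$.

From Section 2.3 onwards, the network is fully connected:
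$$h^0=x,\qquad z^\ell=W^\ell h^{\ell-1},\qquad h^\ell=\psi(z^\ell)/\sqrt m,\qquad f(x)=v^\top h^L. \tag{1}$$
Inputs $x_1,\dots,x_n\in\mathbb R^d$ have unit norm. A constant input coordinate provides a first-layer bias; later layers have none. The nonlinearity is Lipschitz and satisfies $\mathbb E\psi(G)^2=1$ for $G\sim\mathcal N(0,1)$.

For standard Gaussians $G,G'$ with correlation $t$, the Hermite expansion gives
$$\kappa(t):=\mathbb E\psi(G)\psi(G')=\sum_{r\ge0}b_rt^r,\qquad b_r\ge0,\quad \sum_r b_r=1$$
(Daniely et al., 2016). Here $b_0=(\mathbb E\psi(G))^2$, and we set $\chi:=\kappa'(1)=\mathbb E\psi'(G)^2$. The neural network Gaussian process (NNGP) kernel of (1) is $K_{ab}=\kappa^{\circ L}(x_a^\top x_b)$. All proofs are in Appendix A.

## 2. Partial repriorisation: which weights must move?

### 2.1 The best map on a given set of weights

A *mask* $S$ is a set of weight indices. It may depend on the data, but is chosen before the weights are sampled. An *$S$-reparametrisation* is a measurable bijection $\theta=T(\phi)$ with $\theta_e=\phi_e$ for all $e\notin S$. The coordinates in $S$ may depend arbitrarily on $\phi$ and the data. Let $P_\phi$ be the law of $T^{-1}(\theta)$ under $\theta\sim P$.

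**Lemma 2.1.** *Let $U=\mathbb E_\gamma[R\mid\theta_{S^c}]$. The minimum of $\mathrm{KL}(\gamma\|P_\phi)$ over $S$-reparametrisations is*
$$\mathcal E_m(S):=\mathrm{KL}(\gamma_{S^c}\|P_{S^c})=-\mathbb E_\gamma\log U.$$

For a single weight $S=\{e\}$, an optimal map is
$$\theta_e=F^{-1}(\Phi(\phi_e)), \tag{2}$$
where $\Phi$ is the standard normal distribution function, and $F$ is the posterior distribution function of $\theta_e$ given the other weights.

### 2.2 The limiting error

Draw $\theta\sim\gamma$, and obtain $\theta'$ by independently redrawing the weights in $S$. Let $\Pi$ project onto the readout coordinates outside $S$, and put
$$\hat Q=\Psi(\theta)\,\Pi\,\Psi(\theta')^\top.$$
This is the part of the output covariance that survives the redraw. The next result applies to any architecture.

**Theorem 2.2.** *Fix the data. Assume that, under the prior, $\hat K\to K$ and $\hat Q\to Q$ in probability for deterministic $K,Q$, and that $\mathbb E\hat K\to K$. Then $0\preceq Q\preceq K$ and, with $B=\sigma^2I_n+K-Q$,*
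$$\mathcal E_m(S)\to\tfrac12\Big[\operatorname{Tr}(B^{-1}Q)-\log\det(I_n+B^{-1}Q)+y^\top\big(B^{-1}-(B+Q)^{-1}\big)y\Big]. \tag{3}$$
*The limit is zero if and only if $Q=0$.*

Masking the readout gives $Q=0$, and the empty mask gives $Q=K$. These two cases are theorem 2.1 and the limit in proposition 2.3 of Hron et al. (2022).

### 2.3 Classification at fixed depth

Identify each weight of (1) with an edge $j\to i$. Define $n\times n$ matrices by
$$(Q^1_i)_{ab}=\sum_{j:\,(j\to i)\notin S}x_{aj}x_{bj},\qquad Q_i^{\ell+1}=\frac1m\sum_{j:\,(j\to i)\notin S}\kappa(Q^\ell_j), \tag{4}$$
with $\kappa$ applied entrywise. Let $Q^S$ be the matrix at the output unit.

Consider also a random path from input to output. It starts at coordinate $j$ with probability $x_{aj}^2$, and visits an independent uniform unit in each hidden layer. Let $p_a(S)$ be the probability that it avoids $S$.

**Theorem 2.3.** *Fix the data and the depth. Along any sequence of masks with $Q^S\to Q$, the limit (3) holds. For an arbitrary sequence of masks:*

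1. *If $\mathbb E\psi(G)\ne0$, then $\mathcal E_m(S)\to0$ if and only if $S$ contains all but $o(m)$ readout weights.*
2. *If $\mathbb E\psi(G)=0$, then $\mathcal E_m(S)\to0$ if and only if $\max_ap_a(S)\to0$.*

*In either case, $\mathcal E_m(S)\to0$ requires $|S|\ge(1-o(1))m$.*

When $S$ is the whole of layer $\ell$, (4) gives $Q=\kappa^{\circ(L+1-\ell)}(0)\,\mathbf 1\mathbf 1^\top$. The only part of the output that a hidden layer cannot control is therefore a random constant offset. This offset is absent for every centred nonlinearity, so linearity is not needed.

## 3. Repriorisation with a single weight

### 3.1 The critical depth

Call $\psi$ *sigmoidal* if it is odd, bounded, concave on $[0,\infty)$, has two bounded continuous derivatives, and satisfies $\psi'(z)\ge ce^{-C|z|}$ for some $c,C>0$. Then $b_0=0$ and $b_1<1$, so $\chi>1$. A tanh network with any weight variance above one has this form after its preactivations are rescaled by their stationary standard deviation.

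We measure the information in the data by the KL divergence of the NNGP posterior from the NNGP prior. With $A=(\sigma^2I_n+K)^{-1}$, it equals
$$\mathcal I=\mathcal I(K)=\tfrac12\big[\log\det(I_n+K/\sigma^2)-\operatorname{Tr}(KA)+y^\top AKAy\big]. \tag{5}$$

**Theorem 3.1.** *Fix a sigmoidal $\psi$ and constants $\varepsilon,c_x\in(0,1)$. Let the data, the depth $L$, and $k\in\{1,\dots,m\}$ depend on $m$, with $n^4L=o(m^{1/4})$. Assume that $|y_a|\le1$, that the inputs have non-negative entries, and that $x_{a1}\ge c_x$ for all $a$. Let $\lambda$ be any sequence with $\lambda/\log(2n)\to\infty$.*

**(a)** *Suppose*
$$L\log\chi\ \ge\ \log\frac mk+2(1+\varepsilon)\frac{\mathcal I}{k}+\lambda.$$
*Then $\mathcal E_m(S)\to0$ for $S=\{W^1_{11},\dots,W^1_{k1}\}$. If $k=1$, the map (2) also satisfies $\|T(\phi)-\phi\|\to0$ in probability under $\phi\sim\gamma$.*

**(b)** *Suppose*
$$L\log\chi\ \le\ \log\frac mk+2(1-\varepsilon)\frac{\mathcal I}{k}-\lambda.$$
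*Then for all masks with $|S|\le k$ and all $S$-reparametrisations,*
$$\mathrm{TV}(\gamma,P_\phi)\ge\mathrm{TV}(\gamma,P)-o(1).$$

For fixed $n$, the information $\mathcal I$ is bounded. Thus $k$ weights suffice if $k\chi^L/m\to\infty$, and achieve nothing if $k\chi^L/m\to0$. When $\mathcal I/k\gg\log m$, the threshold is instead
$$k\cdot\tfrac12L\log\chi\sim\mathcal I.$$
Across this threshold, the best total variation error falls from one to zero.

Part (a) concerns the *joint* posterior. With $k=1$, it says that the weights other than $W^1_{11}$, taken together, are asymptotically indistinguishable from a prior draw. By data processing, the networks $T(\phi)$ also have asymptotically correct joint predictions on any set of test inputs.

### 3.2 Interpreting the threshold

Changing one first-layer weight by $t$ moves the first representation by about $t/\sqrt m$. Each later layer stretches small distances by $\sqrt\chi$. Scanning the weight therefore runs through roughly $\chi^{L/2}/\sqrt m$ nearly independent prior functions. Selecting a posterior sample from independent prior draws takes about $e^{\mathcal I}$ candidates. Equating the two numbers gives the threshold for $k=1$.

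The theorem does not require a prior that has degenerated to white noise. Fix $d$, and encode $u\in[0,1]^{d-1}$ as
$$x(u)=\big(\sqrt{1-\chi^{-L}\|u\|^2},\ \chi^{-L/2}u\big).$$
For large $L$, these inputs satisfy our assumptions, and the movable weight acts as a bias. Following Liang and Tran-Bach (2022), write $\kappa^{\circ L}(t)=\mathbb E\,t^{N_L}$ for a Galton–Watson process with offspring law $(b_r)$. This law has finite variance and $b_0=0$, so $\chi^{-L}N_L$ converges almost surely to some $\mathcal W>0$ (Athreya and Ney, 1972). Hence
$$\kappa^{\circ L}\big(x(u)^\top x(u')\big)\to\mathbb E\exp\{-\mathcal W\|u-u'\|^2/2\}.$$
One weight then performs asymptotically exact inference under a scale mixture of squared-exponential kernels.

### 3.3 Divergence of density gradients

Hron et al. (2022, proposition 3.1) prove that, at fixed depth, the gradient of the repriorised log density approaches the Gaussian one. This guarantee fails at the depths where one weight suffices, although KL convergence persists.

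**Proposition 3.2.** *In the setting of Theorem 3.1, let $n=1$ and $\chi^L/m\to\infty$. Let $p_\phi$ be the density of $P_\phi$ under readout repriorisation. Then $\mathrm{KL}(\gamma\|P_\phi)\to0$, whereas*
$$\|\phi+\nabla\log p_\phi(\phi)\|\to\infty\quad\text{in $P_\phi$-probability}.$$

## 4. Other related work

Pezzetti et al. (2025) analyse Crank–Nicolson samplers after readout repriorisation. Tiwary et al. (2026) bound Poincaré and log-Sobolev constants of wide BNN posteriors in the original coordinates. Neither addresses how many weights must move. Subnetwork inference (Daxberger et al., 2021) and partially stochastic networks (Sharma et al., 2023) do restrict inference to a subset, but replace the other weights by point estimates, whereas our target is the full posterior. Coker et al. (2022) find a related distinction between odd and other nonlinearities for mean-field variational inference.

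The exponential separation of nearby signals and the associated gradient explosion are due to Poole et al. (2016) and Schoenholz et al. (2017). Piantadosi (2018) used chaos to build a one-parameter curve that fits any scatter plot. Theorem 3.1 concerns a standard random network, recovers a whole posterior distribution, and identifies the depth required.

Several proof ideas are borrowed. Studying a conditional law through conditionally independent copies follows Diaconis and Freedman (1984), and the resampling viewpoint comes from noise sensitivity (Benjamini et al., 1999). The $e^{\mathcal I}$ rule and the truncation of the likelihood ratio come from soft covering and importance sampling (Wyner, 1975; Chatterjee and Diaconis, 2018). Havasi et al. (2019) use that rule to encode a weight sample by its index in a shared list of random draws. In our setting, a single draw of the network supplies the list.

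## 5. Conclusion

Readout repriorisation moves an asymptotically minimal number of weights at fixed depth. For sigmoidal networks and fixed sample size, the number needed then decreases by a factor of $\chi$ per layer until it reaches one. For growing datasets, each movable weight carries $\frac12\log\chi$ nats per additional layer.

These results describe the structure of the posterior and do not give a faster sampler: the conditional density behind (2) can oscillate on exponentially fine scales. We have not optimised the polynomial width requirement in Theorem 3.1, and our fully-connected results do not cover biases beyond the first layer.

## A. Proofs

Unlabelled expectations are under the prior. Constants $c,C>0$, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on the quantities held fixed in each statement. An event is *negligible* if its probability is $O(e^{-c\sqrt m})$. Sections A.4–A.6 use the auxiliary results at the end.

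### A.1 Lemma 2.1

Every $S$-reparametrisation leaves the marginal on $S^c$ equal to $P_{S^c}$, whose density with respect to $\gamma_{S^c}$ is $U$. Data processing gives the lower bound.

The conditional posterior of $\theta_S$ has a positive density. Applying conditional quantile maps one coordinate at a time (the Knothe–Rosenblatt map) therefore defines a bijection with $P_\phi=P_{S^c}\otimes\gamma_S$. It attains the bound. ∎

### A.2 Theorem 2.2

Take $r$ copies of $\theta$ that agree off $S$ and are independent on $S$. Given their hidden weights, the outputs $(f^1,\dots,f^r)$ are jointly centred Gaussian. The diagonal covariance blocks converge to $K$. The others converge to $Q$, which is symmetric by exchangeability. The limiting matrix is positive semidefinite for every $r$, which forces $0\preceq Q\preceq K$.

The outputs thus converge in law to $(g+\xi^1,\dots,g+\xi^r)$, where $g\sim\mathcal N(0,Q)$ and $\xi^i\sim\mathcal N(0,K-Q)$ are independent. Put $Z_S=\mathbb E[\mathcal L\mid\theta_{S^c}]\in(0,1]$. Since $\mathcal L$ is bounded and continuous,
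$$\mathbb EZ_S^r=\mathbb E\prod_{i\le r}\mathcal L(f^i)\to\mathbb EZ_\infty^r,\qquad Z_\infty:=\det(B/\sigma^2)^{-1/2}e^{-(y-g)^\top B^{-1}(y-g)/2}.$$
Moments determine laws on $[0,1]$, so $Z_S\to Z_\infty$ in law.

By Jensen's inequality,
$$0\le-\log Z_S\le Y:=\mathbb E\big[\|y-f\|^2\mid\theta_{S^c}\big]/2\sigma^2. \tag{6}$$
The variables $\|f\|^2$ converge in law, and their means converge to the mean of the limit. They are therefore uniformly integrable, and so are the conditional expectations $Y$. Consequently
$$\mathcal E_m(S)=\log\mathbb EZ_S-\mathbb E\log Z_S\to\log\mathbb EZ_\infty-\mathbb E\log Z_\infty.$$
Evaluating the Gaussian integrals gives (3).

The quadratic term in (3) is non-negative. The other terms sum $t-\log(1+t)$ over the eigenvalues $t\ge0$ of $B^{-1}Q$. Hence the limit vanishes exactly when $Q=0$. ∎

### A.3 Theorem 2.3

Primes denote the network with weights $\theta'$. We claim that, for each $\ell\le L$ and all $a,b$,
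$$\sup_S\ \sup_{J\subseteq[m]}\ \mathbb E\Big|\sum_{j\in J}\Big(h^\ell_j(x_a)\,h'^{\,\ell}_j(x_b)-\tfrac1m\kappa\big((Q_j^\ell)_{ab}\big)\Big)\Big|\to0. \tag{7}$$

Condition on the earlier layers of both networks. The pairs $(z_i^\ell(x_a),z'^{\,\ell}_i(x_b))$ are then independent centred Gaussians. Their variances are $q=\|h^{\ell-1}(x_a)\|^2$ and $q'=\|h'^{\,\ell-1}(x_b)\|^2$. Their covariances are
$$\sum_{j:\,(j\to i)\notin S}h_j^{\ell-1}(x_a)\,h'^{\,\ell-1}_j(x_b).$$
For $\ell=1$, these three quantities equal $1,1,(Q_i^1)_{ab}$. For $\ell>1$, their differences from $1,1,(Q_i^\ell)_{ab}$ vanish in $L^1$, uniformly in $i$ and $S$, by induction. (For the variances, use the empty mask.)

The Gaussian expectation of $\psi(z)\psi(z')$ is continuous in the covariance matrix and bounded by $C(1+q+q')$. The conditional mean of the sum in (7) therefore vanishes in $L^1$, uniformly in $S$ and $J$. Its conditional standard deviation is at most $C(1+q+q')/\sqrt m$. This proves (7).

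At $\ell=L$, we obtain $\hat K\to K$ and $\hat Q-Q^S\to0$ in $L^1$, so Theorem 2.2 applies. The entries of $Q^S$ are bounded and its limit points are positive semidefinite. Passing to subsequences shows that $\mathcal E_m(S)\to0$ if and only if $Q^S_{aa}\to0$ for all $a$.

The diagonal entries in (4) lie in $[0,1]$. If $w$ is the fraction of readout weights outside $S$, then $b_0w\le Q^S_{aa}\le w$. This proves the first case.

If $b_0=0$, then $\chi\ge1$ and $t^\chi\le\kappa(t)\le t$ on $[0,1]$, where the lower bound is Jensen's inequality. Replacing $\kappa$ by the identity in (4) produces $p_a(S)$. Induction over layers, using Jensen's inequality for each average, gives
$$p_a(S)^{\chi^L}\le Q^S_{aa}\le p_a(S).$$
This proves the second case. Finally, the random path uses any given weight with probability at most $1/m$, so $|S|\ge(1-p_a(S))m$. ∎

### A.4 Theorem 3.1(a)

Set $\eta=m^{-1/4}$ and
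$$r=\chi^{-L}e^{\lambda/2}\le1,\quad M=e^{(1+\varepsilon)\mathcal I+\lambda/8},\quad \bar R=R\,\mathbf 1\{R\le M\},\quad \bar U=\mathbb E[\bar R\mid\theta_{S^c}].$$
Our assumption on $\lambda$ gives $n^Ce^{-c\lambda}\to0$ for all fixed $c,C>0$. By Lemma A.3,
$$\mathbb E\bar U=P(R\le M)=1-o(n^{-2}).$$
We now bound $\mathbb E\bar U^2=\mathbb E[\bar R(\theta)\bar R(\theta')]$, where $\theta'$ redraws $S$.

**The first layer is balanced.** Fix $a,b$, and write $z_j=z^1_j(x_a)$ and $z_j'=z'^{\,1}_j(x_b)$. These pairs are independent across $j$, and are jointly Gaussian with standard marginals. Their correlation is $x_a^\top x_b\ge0$ for $j>k$. For $j\le k$, it is
$$\rho=x_a^\top x_b-x_{a1}x_{b1}\in[0,1-c_x^2].$$

Let $q,q'$ be the squared norms of $h^1(x_a)$ and $h'^{\,1}(x_b)$, and let $\delta_{ab}$ be half their squared distance. Hoeffding's inequality gives $|q-1|,|q'-1|\le\eta$ and $\delta_{ab}\le1+\eta$, outside a negligible event.

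Swapping $z_j$ and $z_j'$ preserves both the joint law and $\delta_{ab}$, and reverses the sign of $\psi(z_j)^2-\psi(z'_j)^2$. The squares of these differences sum to at most $Cm\delta_{ab}$. Applying Hoeffding's inequality to the independent signs gives $|q-q'|\le\eta\sqrt{\delta_{ab}}$, again outside a negligible event. Lemma A.1 thus applies to the remaining $L-1$ layers.

**Close pairs are rare.** For $j\le k$, the law of $z_j'$ given $z_j$ is $\mathcal N(\rho z_j,1-\rho^2)$. The conditional density of $\psi(z'_j)$ is therefore at most
$$C\sup_u\ e^{-(u-\rho z_j)^2/2}/\psi'(u)\le Ce^{C|z_j|}.$$
Averaging over $z_j$ shows that the independent variables $\psi(z_j)-\psi(z_j')$, $j\le k$, have uniformly bounded densities.

If $\delta_{ab}\le r$, their vector lies in the $k$-dimensional ball of radius $\sqrt{2mr}$. This ball has volume at most $(Cmr/k)^{k/2}$. Let $\mathcal C=\{\min_{a,b}\delta_{ab}\le r\}$. The depth assumption gives
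$$\Pr(\mathcal C)\le n^2(Cmr/k)^{k/2}\le n^2(Ce^{-\lambda/4})^k e^{-(1+\varepsilon)\mathcal I}.$$
Hence $M\Pr(\mathcal C)=o(n^{-2})$. Bound $\bar R(\theta')$ by $M$, and integrate $R(\theta)$ over the readout using Lemma A.3. This yields
$$\mathbb E[\bar R(\theta)\bar R(\theta');\mathcal C]\le2M\Pr(\mathcal C)+O(e^{-c\sqrt m})=o(n^{-2}), \tag{8}$$
where on negligible events we used $R\le e^{Cn}$.

**All other pairs decorrelate.** Outside $\mathcal C$ and a negligible event, Lemmas A.1 and A.2 give
$$\max_{a,b}|\hat Q_{ab}|\le\kappa^{\circ(L-1)}(1-r)+O(L\eta)\lesssim e^{-c\lambda}+L\eta.$$
Given the hidden weights, the covariance of $(f,f')$ is then entrywise within $O(e^{-c\lambda}+L\eta)$ of $\operatorname{diag}(K,K)$. Apply (13) in dimension $2n$, with labels $(y,y)$, together with (14):
$$\mathbb E_v[R(\theta)R(\theta')]=1+O(n^2e^{-c\lambda}+n^2L\eta)=1+o(n^{-2}). \tag{9}$$
Equations (8) and (9) imply $\mathbb E\bar U^2\le1+o(n^{-2})$. Therefore $\mathbb E(\bar U-1)^2=o(n^{-2})$.

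**The KL divergence.** Since $Z\le1$, (6) gives $-\log U\le Y$. Boundedness of $\psi$ gives $\mathbb EY^2\lesssim n^2$. Use $U\ge\bar U$, and split according to whether $\bar U\ge1/2$:
$$\mathcal E_m(S)\le2\,\mathbb E|\bar U-1|+Cn\Pr(\bar U<1/2)^{1/2}\to0.$$
The last step is Chebyshev's inequality.

**The displacement.** Let $S=\{e\}$ and fix $t\in\mathbb R$. Put $\bar U_t=\mathbb E[\bar R\,\mathbf 1\{\theta_e\le t\}\mid\theta_{S^c}]$. Lemma A.3 gives $\mathbb E\bar U_t\to\Phi(t)$. Since $\theta_e$ and $\theta_e'$ are independent, (8) and (9) give $\mathbb E\bar U_t^2\le\Phi(t)^2+o(1)$. Thus $\bar U_t\to\Phi(t)$ in probability.

Also $\mathbb E(R-\bar R)\to0$ and $U\to1$ in probability, so
$$F(t)=\mathbb E[R\,\mathbf 1\{\theta_e\le t\}\mid\theta_{S^c}]/U\to\Phi(t)$$
in probability. As $\Phi$ is strictly increasing, $F^{-1}(\Phi(t))\to t$ in probability for every $t$. The claim follows because $\phi_e$ is independent of $F$. ∎

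### A.5 Theorem 3.1(b)

By data processing, it suffices to bound $\mathrm{TV}(\gamma_{S^c},P_{S^c})$ from below. Put
$$s^2=\min\Big\{1,\ \frac{m}{k\chi^L}e^{-\lambda/2}\Big\}.$$
Define $\theta'$ by $\theta'_{S^c}=\theta_{S^c}$ and $\theta_S'=\sqrt{1-s^2}\,\theta_S+s\xi$, where $\xi$ is an independent standard Gaussian.

**Sensitivity under the prior.** Let $\theta^{(e)}$ apply this perturbation to coordinate $e$ only. Expand the output in Hermite polynomials, and use $1-\prod_et_e\le\sum_e(1-t_e)$ for $t_e\in[0,1]$. This gives
$$\mathbb E\big(f_\theta(x)-f_{\theta'}(x)\big)^2\le\sum_{e\in S}\mathbb E\big(f_\theta(x)-f_{\theta^{(e)}}(x)\big)^2.$$
Since $\mathbb E(\theta_e-\theta'_e)^2\le2s^2$, a readout weight contributes $O(s^2/m)$.

A weight in hidden layer $\ell$ changes one coordinate of $h^\ell$, by at most $C\min\{1,|\theta_e-\theta_e'|\}/\sqrt m$. In the notation of Lemma A.1, the resulting pair has $\delta\lesssim1/m$ and $|q-q'|\lesssim\sqrt{\delta/m}$. Applying that lemma to $(x,x)$ in each network controls $q$ and $q'$, so the pair is balanced outside a negligible event. Applying it again to the later layers, with $\tau(\delta)\le\chi\delta$, bounds the contribution by $Cs^2\chi^L/m+O(e^{-c\sqrt m})$. Summing over weights and inputs,
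$$\mathbb E\|f-f'\|^2\lesssim ne^{-\lambda/2}+e^{-c\sqrt m}. \tag{10}$$

**Sensitivity under the posterior.** Now draw $\theta\sim P$. By Lemma A.3, the density of its hidden weights with respect to their prior is at most $2$ outside a negligible event, and at most $e^{Cn}$ everywhere.

Given the hidden weights, $v$ is Gaussian with covariance at most $I$ and mean $\mu=\Psi^\top(\sigma^2I_n+\hat K)^{-1}y$. This mean satisfies $\|\mu\|^2\le n/4\sigma^2$ and $|\mu_j|\lesssim n/\sqrt m$. In particular, $\mathbb E_P\|\theta_S\|^2\lesssim k$.

The difference $f-f'$ is linear in $v$ and the readout part of $\xi$. Their joint conditional second-moment matrix is at most $CnI$, compared with $I$ under the prior. Hence (10) holds under the posterior with an extra factor of $Cn$.

Moreover, $\mathbb E_P\|y-f\|^2\le\mathbb E\|y-f\|^2\lesssim n$, because $R$ decreases with $\|y-f\|$. Expanding the squared loss and applying Cauchy–Schwarz gives
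$$\mathbb E_{P,\xi}\big|\log R(\theta')-\log R(\theta)\big|\to0. \tag{11}$$
By passing to subsequences, we may treat $s=1$ and $s<1$ separately.

**The case $s=1$.** Here $\theta'\sim P_{S^c}\otimes\gamma_S$. Fix $t>0$, and let $u$ be $t^{-1}\log R$ clipped to $[0,1]$. By (11),
$$\mathrm{TV}(\gamma_{S^c},P_{S^c})\ge\mathbb E_{P,\xi}u(\theta')-\mathbb E_\gamma u=\mathbb E_\gamma[(R-1)u]-o(1).$$
The last expectation is at least $\mathrm{TV}(\gamma,P)-(e^t-1)$. Let $t\downarrow0$.

**The case $s<1$.** The depth assumption now gives
$$0<k\log(1/s)\le(1-\varepsilon)\mathcal I-k\lambda/4. \tag{12}$$
In particular, $\mathcal I/k\to\infty$. The law $\nu$ of $\theta'_S$ given $\theta$ satisfies $\mathrm{KL}(\nu\|\gamma_S)\le k\log(1/s)+\|\theta_S\|^2/2$. Changing measure from $\gamma_S$ to $\nu$ and applying Jensen's inequality,
$$\log U\ge\mathbb E_\xi\log R(\theta')-k\log(1/s)-\|\theta_S\|^2/2.$$
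By (11), (12), and Lemma A.3 with $\epsilon=\varepsilon/2$, the right-hand side is at least $\varepsilon\mathcal I/2-O_P(k)$ under the posterior. Thus $P(U>t)\to1$ for every fixed $t$, whereas $\gamma(U>t)\le1/t$. Since $U$ depends only on $\theta_{S^c}$, we conclude that $\mathrm{TV}(\gamma_{S^c},P_{S^c})\to1$. ∎

### A.6 Proposition 3.2

Write $q=\|h^L(x)\|^2$. After readout repriorisation, the density with respect to $\gamma$ is $\mathcal Z(q)/Z$, with $\mathcal Z$ defined before Lemma A.3. It is bounded above and below by positive constants, and tends to one in probability. This proves KL convergence and lets us work under the prior.

The gradient error is $|(\log\mathcal Z)'(q)|\,\|\nabla q\|$. Its first factor is $|\sigma^2+q-y^2|/2(\sigma^2+q)^2$, which is bounded away from zero near $q=1$. It remains to show $\|\nabla_{W^1}q\|\to\infty$ in probability.

Let $q(t)$ be obtained by replacing $W^1$ with $W^1\cos t+\tilde W\sin t$, where $\tilde W$ is an independent copy. This amounts to feeding $(x\cos t,x\sin t)$ to a network with input dimension $2d$. For fixed $m$ and sufficiently small $t>0$, Lemma A.1 shows that the representations at angles $0$ and $t$ form a balanced pair in layer $L-1$, with $\delta\asymp t^2\chi^L$, outside a negligible event.

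Given this pair, $q(t)-q(0)$ is an average of $m$ independent copies of $\psi(z')^2-\psi(z)^2$. Each has mean $O(\eta\sqrt\delta)$ and third absolute moment $O(\delta^{3/2})$. Its variance is at least $c\delta$. To see this, apply (15) to $\psi^2$, and note that the Hermite expansion gives
$$\mathbb E\big(\psi(G)^2-\psi(G')^2\big)^2\ge2\tilde\delta\operatorname{Var}(\psi(G)^2)$$
at correlation $1-\tilde\delta\in[0,1]$. The Berry–Esseen theorem now yields, for fixed $u>0$,
$$\Pr\big(|q(t)-q(0)|\le ut\big)\lesssim u\sqrt{m/\chi^L}+m^{-1/2}.$$
Letting $t\downarrow0$ gives the same bound for $\Pr(|\langle\nabla_{W^1}q,\tilde W\rangle|<u)$. This inner product is $\|\nabla_{W^1}q\|$ times an independent standard Gaussian, so the norm diverges in probability. ∎

### Auxiliary results

The assumptions of Theorem 3.1 are in force. Put $\eta=m^{-1/4}$ and $\tau(\delta)=1-\kappa(1-\delta)$. For vectors $g,g'$, write
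$$q=\|g\|^2,\qquad q'=\|g'\|^2,\qquad\delta=\tfrac12\|g-g'\|^2.$$
Call the pair *balanced* if $|q-1|,|q'-1|\le A_0\eta$ and $|q-q'|\le A_0\eta\sqrt\delta$. The constant $A_0\ge1$ is chosen in the next proof.

**Lemma A.1.** *Pass a balanced pair with $\delta\le1+\eta$ through the same $\ell\le L$ independent layers of (1). Outside a negligible event, the resulting pair is balanced and*
$$\delta_\ell=\tau^{\circ\ell}(\delta\wedge1)\,e^{O(L\eta)}.$$
*In particular, its inner product is $\kappa^{\circ\ell}(1-(\delta\wedge1))+O(L\eta)$. All bounds are uniform in $\delta$.*

*Proof.* Let $V(q)=\mathbb E\psi(\sqrt qG)^2$. Concavity gives $0\le z\psi'(z)\le\psi(z)$ for $z\ge0$. The second inequality is strict on a set of positive measure, since $\psi$ is bounded. Thus $V'(1)=\mathbb E[G\psi(G)\psi'(G)]\in[0,1)$. Choose $\beta<1$ bounding $|V'|$ near one.

On $[0,1]$, the map $\tau$ is increasing and concave, and fixes both endpoints. Also $\tau'(1)=b_1<1$. We can therefore choose $c_0>0$ such that $\beta\sqrt{1+c_0}<1$ and
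$$0\le\delta\tau'(\delta)/\tau(\delta)\le1\quad\text{on }(0,1+2c_0].$$
On this interval, $\tau$ does not expand differences of logarithms, and $\tau(\delta)\ge\delta\wedge1$. Choose $A_0$ with $(\beta+1/A_0)\sqrt{1+c_0}<1$.

Consider one layer applied to a balanced pair with $\delta\le1+c_0$. Its preactivations are independent copies of $(z,z')=(\sqrt qG,\sqrt{q'}G')$. If $G,G'$ have correlation $1-\tilde\delta$, then
$$2\delta=(\sqrt q-\sqrt{q'})^2+2\sqrt{qq'}\,\tilde\delta,$$
so $\tilde\delta=\delta(1+O(\eta))$.

Replacing $\sqrt{q'}$ by $\sqrt q$ changes $\psi(z')$ by $O(\eta\sqrt\delta)$ in $L^2$. The derivative of $u\mapsto\psi(\sqrt qu)-\psi(u)$ is $O(\eta(1+|u|))$. Together, these facts give
$$\big\|[\psi(z)-\psi(z')]-[\psi(G)-\psi(G')]\big\|_{L^2}\lesssim\eta\sqrt\delta. \tag{15}$$
Hence $\frac12\mathbb E(\psi(z)-\psi(z'))^2=\tau(\delta)(1+O(\eta))$.

The variable $\psi(z)^2$ is bounded. The variable $\psi(z)^2-\psi(z')^2$ is sub-Gaussian with scale $O(\sqrt\delta)$, and $(\psi(z)-\psi(z'))^2$ is sub-exponential with scale $O(\delta)$. By Bernstein's inequality, except with probability $Ce^{-cm\eta^2}$, the next pair satisfies
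$$|q_+-1|,\ |q_+'-1|\le(\beta A_0+1)\eta,\qquad |q_+-q'_+|\le(\beta A_0+1)\eta\sqrt\delta,$$
and $\delta_+=\tau(\delta)e^{O(\eta)}$. Since $\delta_+\ge\delta e^{-O(\eta)}/(1+c_0)$, it is balanced for large $m$.

The errors in $\log\delta$ accumulate at most additively, to $O(L\eta)=o(1)$. This also preserves $\delta\le1+c_0$ throughout. A union bound over layers completes the proof. ∎

**Lemma A.2.** *For $r\in(0,1]$ and $\ell\ge0$, we have $\kappa^{\circ\ell}(1-r)\le C(r\chi^\ell)^{-c}$.*

*Proof.* Since $\kappa''(1)=\mathbb E\psi''(G)^2<\infty$, we have $\tau(\delta)\ge\chi\delta(1-C\delta)$. Fix a sufficiently small $\delta_*>0$. While the iterates $\delta_j=\tau^{\circ j}(r)$ stay below $\delta_*$, they grow geometrically. Their sum is then bounded, and so $\prod_j(1-C\delta_j)$ is bounded away from zero. They therefore reach $\delta_*$ within $\log(1/r)/\log\chi+O(1)$ steps.

By convexity, each further step multiplies $1-\delta_j$ by at most $\kappa(1-\delta_*)/(1-\delta_*)<1$. For smaller $\ell$, the claim holds after increasing $C$. ∎

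For $H\succeq0$, define
$$\mathcal Z(H)=\mathbb E_{f\sim\mathcal N(0,H)}\mathcal L(f)=\det(I_n+H/\sigma^2)^{-1/2}e^{-y^\top(\sigma^2I_n+H)^{-1}y/2}.$$
Differentiate along a segment of positive semidefinite matrices. Using $\|y\|^2\le n$ and $\|(\sigma^2I_n+H)^{-1}\|\le\sigma^{-2}$, we obtain
$$|\log\mathcal Z(H)-\log\mathcal Z(H')|+|\mathcal I(H)-\mathcal I(H')|\lesssim n\|H-H'\|\le n^2\max_{a,b}|H_{ab}-H'_{ab}|. \tag{13}$$

**Lemma A.3.** *We have $R\le e^{Cn}$ and*
$$Z=\mathcal Z(K)\big(1+O(n^2L\eta)\big). \tag{14}$$
*Outside a negligible set of hidden weights, $\mathbb E_vR=1+O(n^2L\eta)$. For $\epsilon\in(0,1]$ and $t\ge0$,*
$$P\big(|\log R-\mathcal I|>\epsilon\mathcal I+t\big)\lesssim e^{-\epsilon t/2}+e^{-c\sqrt m}.$$

*Proof.* The input pairs are balanced, with $\delta\le1$. Lemma A.1 therefore gives $\max_{a,b}|\hat K_{ab}-K_{ab}|\lesssim L\eta$ outside a negligible event. Since $\operatorname{Tr}K=n$, we have $\mathcal Z(K)\ge e^{-Cn}$. Also $n=o(\sqrt m)$. The first three claims now follow from (13), $\mathcal L\le1$, $Z=\mathbb E\mathcal Z(\hat K)$, and $\mathbb E_vR=\mathcal Z(\hat K)/Z$. In particular, events negligible under $\gamma$ are negligible under $P$.

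Condition on the hidden weights and diagonalise the posterior covariance of $v$. Its coordinates become $\mu_i+\sqrt{s_i}\,\xi_i$, with $s_i\in(0,1]$ and independent standard Gaussians $\xi_i$. Then
$$\mathcal I(\hat K)=\tfrac12\sum_i(\mu_i^2+s_i-1-\log s_i)\ge\tfrac12\sum_i\big(\mu_i^2+\tfrac12(1-s_i)^2\big),$$
and
$$X:=\log\frac{\mathcal L}{\mathcal Z(\hat K)}-\mathcal I(\hat K)=\sum_i\Big(\mu_i\sqrt{s_i}\,\xi_i-\tfrac12(1-s_i)(\xi_i^2-1)\Big).$$
Direct integration gives $\mathbb Ee^{a\xi-b(\xi^2-1)/2}\le e^{a^2+b^2/2}$ for $|b|\le1/2$. Thus the conditional posterior expectation of $e^{uX}$ is at most $e^{2u^2\mathcal I(\hat K)}$ for $|u|\le1/2$.

Taking $u=\pm\epsilon/2$ bounds the conditional probability of $|X|>\epsilon\mathcal I(\hat K)+t$ by $2e^{-\epsilon t/2}$. Outside a negligible event, (13) and (14) let us replace $\mathcal I(\hat K)$ by $\mathcal I$ and $\log\mathcal Z(\hat K)$ by $\log Z$, each at a cost of $o(1)$. ∎
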